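# The Exact Asymptotic Sample Complexity of Safe Learning of Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many successful trajectories an agent must observe before it can plan safely without being given an action model. Consider a SAS⁺ domain with actions $A$ and state variables $\mathcal X$, each taking at most $d$ values. Stern and Juba showed that $\frac{(2\ln d)|A|}{\epsilon}\big(|\mathcal X|+\log_2\frac{2|A|}{\delta}\big)$ trajectories let a conservative planner solve all but an $\epsilon$ fraction of problems, with probability $1-\delta$. We determine the optimal number up to a factor $1+o(1)$ as $|\mathcal X|\to\infty$ and $\epsilon\to0$, uniformly in $\delta<1/2$. When $\ln\frac1\delta=o(|A||\mathcal X|)$, it is $|A||\mathcal X|/(e\epsilon)$, whatever the value of $d$. In general it is given by an explicit one-dimensional minimization. The conservative planner attains this number. No safe planner does better, provided there are at most half as many actions as states. The main tool is an exponential-moment inequality for random sets whose elements may be arbitrarily dependent.

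## 1 Introduction

A classical planner needs to know the preconditions and effects of every action. These are laborious to specify by hand, so it is attractive to learn them from records of plans that were executed successfully. When a failed action is expensive or dangerous, the learner cannot test its guesses by acting. It must return only plans that the records prove correct.

Stern and Juba [2017] formalized this task as *safe model-free planning*. Their conservative planner keeps every precondition that the observations have not refuted. Its plans never fail, but it may decline a solvable problem. Their main theorem bounds the number of trajectories after which it rarely declines. Each trajectory may require a demonstration by a human operator, so it is natural to ask how many are really needed.

In this work we answer this question, including the leading constant. Let $N=|A||\mathcal X|$. The order of growth $O((N+\ln\frac1\delta)/\epsilon)$ already follows from general results in learning theory (see Section 5). We prove a smaller bound than those results give, together with a matching lower bound for all safe planners. At ordinary confidence levels the two bounds meet at $N/(e\epsilon)$, and for small $\epsilon$ they continue to meet however small $\delta$ is. The lower bound also extends to planners that know their problems are solvable and need only be safe with high probability. Table 1 compares the bounds.

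| Bound | Coefficient of $N/\epsilon$ | Example (millions of trajectories) |
|---|---|---|
| Stern and Juba [2017] | $2\ln d$ | 5.26 |
| Counting precondition sets (Section 5) | $\ln(d+1)$ | 2.40 |
| Counting model updates (Section 5) | $1$ | 1.03 |
| **Our upper bound** | $1/e$ | **0.397** |
| **Our lower bound** | $1/e$ | **0.354** |

*Table 1: Leading coefficients, and numerical values for $|A|=|\mathcal X|=100$, $d=10$ and $\epsilon=\delta=0.01$.*

The constant $1/e$ is familiar from the expected *missing mass* of a distribution on finitely many points [Berend and Kontorovich, 2012]. The difficulty is to obtain it with high probability in planning. One trajectory can refute many candidate preconditions of many actions, with arbitrary correlations among them. The independence or negative association used in the standard missing-mass tail bounds is therefore unavailable. Our key lemma shows that, for exponential moments, no pattern of correlations is worse than the worst independent one.

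## 2 Problem Definition

We use the SAS⁺ formalism [Bäckström and Nebel, 1995]. There is a set $\mathcal X$ of $n\ge2$ state variables, each with a finite domain of at least two values, and a finite nonempty set $A$ of actions. A *state* assigns a value to every variable. We identify assignments with sets of facts $x=v$.

An *action model* gives each action $a$ two partial assignments, $\mathit{pre}(a)$ and $\mathit{eff}(a)$. The action is applicable in $s$ if $\mathit{pre}(a)\subseteq s$, and applying it overwrites $s$ with $\mathit{eff}(a)$. A *problem* consists of an initial state $s_{\mathcal I}$ and a partial assignment $s_{\mathcal G}$. A *solution* is a sequence of actions that can be executed from $s_{\mathcal I}$ and ends in a state containing $s_{\mathcal G}$.

A *trajectory* is the finite alternating sequence of states and actions produced by a legal execution. Each step $\langle s,a,s'\rangle$ is an *action triplet*, with *pre-state* $s$. A *planner* receives $\mathcal X$, $A$, some solved problems with their trajectories, and a new problem. It either returns a plan or declines. It may be randomized, and we do not limit its running time.

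**Definition 1 (Safe planner).** A planner is *safe* if, for every action model and every input whose trajectories are legal in that model, any plan it returns is a solution in that model.

## 3 Conservative Planning

We recall the planner of Stern and Juba [2017]. It discards the actions that it has not observed. For an observed action $a$, with observed triplets $\mathcal T(a)$, it sets

$$
\widehat{\mathit{pre}}(a)=\bigcap_{\langle s,a,s'\rangle\in\mathcal T(a)}s,
\qquad
\widehat{\mathit{eff}}(a)=\bigcup_{\langle s,a,s'\rangle\in\mathcal T(a)}(s'\setminus s).
$$

It then runs a sound and complete classical planner on this learned model.

Stern and Juba proved that this planner is safe, by the following argument. We have $\mathit{pre}(a)\subseteq\widehat{\mathit{pre}}(a)$ and $\widehat{\mathit{eff}}(a)\subseteq\mathit{eff}(a)$. A true effect missing from $\widehat{\mathit{eff}}(a)$ held in every observed pre-state of $a$, so it belongs to $\widehat{\mathit{pre}}(a)$. Hence whenever the learned model allows an action, the true model allows it and produces the same successor.

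**Definition 2 (Blocked).** A trajectory is *blocked* if it uses an unobserved action, or contains a triplet $\langle s,a,s'\rangle$ with $\widehat{\mathit{pre}}(a)\not\subseteq s$.

An unblocked trajectory is legal in the learned model. The conservative planner therefore solves every problem that is solved by some unblocked trajectory.

## 4 The Cost of Learning to Plan Safely

Following Stern and Juba, let $D$ be an arbitrary distribution over triples $\langle s_{\mathcal I},s_{\mathcal G},T\rangle$, where $T$ is a trajectory solving $(s_{\mathcal I},s_{\mathcal G})$ in the true model. The planner observes $m$ independent triples from $D$. Given these triples and the planner's random choices, let $\mathrm{err}$ be the probability that it does not return a solution to a fresh problem from $D$.

**Definition 3 (Sample complexity).** For given $\mathcal X$, $A$ and $\epsilon,\delta\in(0,1)$, let $m^*$ be the least $m$ for which some safe planner satisfies $\Pr[\mathrm{err}>\epsilon]\le\delta$ for every action model and every $D$.

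The answer is expressed through the functions

$$
C(\theta)=1+\theta(1-\theta)^{(1-\theta)/\theta},
\qquad
\Psi(N,L)=\inf_{0<\theta<1}\frac{N\ln C(\theta)+L}{\theta}.
$$

For the lower bound we also write

$$
B(K,\epsilon,\delta)=\max\left\{\frac{(1-5\epsilon)(1-6/\sqrt K)}{\epsilon}\,\Psi\Big(K,\ln\frac1{2\delta}\Big),\ \ \frac{K/e-\sqrt K}{\epsilon}-1\right\}.
$$

**Theorem 1.** *Let $N=|A|n$ and $L=\ln\frac1\delta$.*

*(i) The conservative planner satisfies $\Pr[\mathrm{err}>\epsilon]\le\delta$ whenever, for some $\theta\in(0,1)$,*

$$
m\ge |A|+\frac{N\ln C(\theta)+|A|\ln\frac1{1-\theta}+L}{\theta\epsilon}. \tag{1}
$$

*In particular, it suffices that*

$$
m\ge |A|+\frac{M+\sqrt{2ML}+L}{\epsilon},\qquad\text{where } M=\frac Ne+|A|. \tag{2}
$$

*For the remaining parts, assume that $\delta<1/2$ and that $|A|$ is at most half the number of states.*

*(ii) If $\epsilon<1/5$ and $K=|A|(n-1)>36$, then $m^*>B(K,\epsilon,\delta)$.*

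*(iii) With an absolute implied constant,*

$$
m^*=\left(1\pm O\Big(\epsilon+\frac{\ln n}{n}+\frac1{\sqrt N}\Big)\right)\frac{\Psi(N,L)}{\epsilon}.
$$

*Moreover, if $n\to\infty$ and $L=o(N)$, then $m^*=(1+o(1))\,N/(e\epsilon)$, uniformly over $\epsilon<1/5$.*

For orientation, $\Psi(N,L)/N$ is about $0.368$, $0.441$, $0.636$ and $1.676$ when $L/N$ is $0$, $0.01$, $0.1$ and $1$, respectively.

**Proof Outline.** Lemma 1 collects elementary facts about $C$ and $\Psi$. Lemma 2 is the inequality for random sets. To apply it, we use the first occurrence of an action to fix one candidate precondition per variable, which removes the dependence on $d$. Lemma 3 bounds the cost of waiting for these first occurrences, and Lemma 4 combines the two estimates to give (i). For (ii), Lemma 5 constructs problems that a safe planner must decline until it has seen them, and Lemma 6 shows that many of them remain unseen. Part (iii) follows by comparing the two bounds.

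**Lemma 1.** *For $0<\theta<1$, put*

$$
z_\theta=\frac1\theta\ln\frac1{1-\theta},\qquad
\kappa_\theta=\frac{e^{-(1-\theta)z_\theta}}{C(\theta)},\qquad
h(\theta)=\theta+\frac{\theta^2}{2(1-\theta)}.
$$

*(a) $C(\theta)=\max_{z\ge0}\,[1+e^{-z}(e^{\theta z}-1)]$, attained at $z_\theta$. In particular, $C$ is nondecreasing and $1\le C\le2$.*

*(b) $\theta/e\le\ln C(\theta)\le h(\theta)/e$, and $\ln\frac1{1-\theta}\le h(\theta)$.*

*(c) $\kappa_\theta\ge1/e$.*

*(d) For $M>0$ and $L\ge0$, we have $\inf_\theta (Mh(\theta)+L)/\theta=M+\sqrt{2ML}+L$. The infimum is attained if $L>0$.*

*(e) For $N>0$ and $0\le b\le L$,*

$$
\frac Ne+L\le\Psi(N,L)\le\frac Ne+\sqrt{\frac{2NL}e}+L,
\qquad
\Psi(N,L)-\Psi(N,L-b)\le\sqrt{\frac{2Nb}e}+b.
$$

**Proof:** The expression in (a) has derivative $e^{-z}(1-(1-\theta)e^{\theta z})$, so it is maximized at $z_\theta$. Substitution gives $C(\theta)$.

Let $w=(1-\theta)^{(1-\theta)/\theta}=e^{-(1-\theta)z_\theta}$, so that $C(\theta)=1+\theta w$. The expansion $\ln w=-1+\sum_{k\ge1}\frac{\theta^k}{k(k+1)}$ gives

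$$
e^{-1+\theta/2}\le w\le\frac{1}{e\sqrt{1-\theta}}\le\frac1e\Big(1+\frac{\theta}{2(1-\theta)}\Big). \tag{3}
$$

Thus $\ln C(\theta)\le\theta w\le h(\theta)/e$. Taking $z=1$ in (a) and using Jensen's inequality gives $C(\theta)\ge 1-e^{-1}+e^{-1}e^\theta\ge e^{\theta/e}$. The last claim of (b) follows by comparing power series.

For (c), inequality (3) gives $1/\kappa_\theta=1/w+\theta\le e^{1-\theta/2}+\theta$. This function is convex and is at most $e$ at both $\theta=0$ and $\theta=1$.

For (d), substitute $y=\theta/(1-\theta)$. The expression becomes $M+L+My/2+L/y$, to be minimized over $y>0$.

The first claim of (e) follows from (b) and (d). Finally, $\Psi(N,\cdot)$ is an infimum of affine functions and so is concave. Hence $\Psi(N,L)-\Psi(N,L-b)\le\Psi(N,b)-\Psi(N,0)$, and the first claim bounds this difference. ∎

### 4.1 How Many Trajectories Suffice

In the next lemma, $V$ stands for the candidate preconditions, $S_i$ for those refuted by trajectory $i$, and $R$ for those that survive. Nothing is assumed about the dependence among the elements of a single $S_i$.

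**Lemma 2.** *Let $S_1,\dots,S_r$ be independent random subsets of a finite set $V$, not necessarily identically distributed. Let $R=V\setminus\bigcup_iS_i$. For each fixed $Q\subseteq V$, define*

$$
F(Q)=\sum_{i=1}^r\Pr[S_i\cap Q\ne\emptyset].
$$

*Then $\mathbb E\,e^{\theta F(R)}\le C(\theta)^{|V|}$ for every $\theta\in(0,1)$.*

**Proof:** Write $C=C(\theta)$. We use induction on $|V|$, the case $V=\emptyset$ being trivial. Fix $v\in V$ and let $R'=R\setminus\{v\}$. The induction hypothesis, applied to the sets $S_i\setminus\{v\}$, gives

$$
\mathbb E\,e^{\theta F(R')}\le C^{|V|-1}. \tag{4}
$$

Let $z=\sum_i\Pr[v\in S_i]$ and $q=\Pr[v\in R]$. By independence, $q\le e^{-z}$. If $q=0$, then $R=R'$ almost surely and we are done. So assume $q>0$.

Conditioned on $v\in R$, the sets $S_i$ are still independent, and they are subsets of $V\setminus\{v\}$. For $Q\subseteq V\setminus\{v\}$, put

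$$
F_0(Q)=\sum_i\Pr[S_i\cap Q\ne\emptyset\mid v\notin S_i],
\qquad
H(Q)=\sum_i\Pr[S_i\cap Q\ne\emptyset,\ v\notin S_i].
$$

The induction hypothesis, applied under this conditioning, gives

$$
\mathbb E\big[e^{\theta F_0(R')}\mid v\in R\big]\le C^{|V|-1}. \tag{5}
$$

We have $F(Q\cup\{v\})=z+H(Q)$, while $H(Q)\le F(Q)$ and $H(Q)\le F_0(Q)$. Therefore

$$
e^{\theta F(Q\cup\{v\})}-e^{\theta F(Q)}\le(e^{\theta z}-1)\,e^{\theta H(Q)}\le(e^{\theta z}-1)\,e^{\theta F_0(Q)}.
$$

The sets $R$ and $R'$ differ only when $v\in R$. Using (4) and (5),

$$
\begin{aligned}
\mathbb E\,e^{\theta F(R)}
&=\mathbb E\,e^{\theta F(R')}+q\,\mathbb E\big[e^{\theta F(R'\cup\{v\})}-e^{\theta F(R')}\mid v\in R\big]\\
&\le C^{|V|-1}\big(1+e^{-z}(e^{\theta z}-1)\big).
\end{aligned}
$$

By Lemma 1(a), this is at most $C^{|V|}$. ∎

Now let $T_1,\dots,T_m$ be the observed trajectories. For $1\le i\le m+1$, let $U_i$ be the set of actions used in $T_1,\dots,T_{i-1}$. Let $u_i$ be the probability, given $U_i$, that a fresh trajectory uses an action outside $U_i$.

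**Definition 4 (Novel and routine).** An index $i\le m$ is *novel* if $T_i$ uses an action outside $U_i$. Otherwise it is *routine*.

At most $|A|$ indices are novel. Define $W=\sum_{i\text{ routine}}u_i$.

**Lemma 3.** *For every $\theta\in(0,1)$, we have $\mathbb E\,e^{\theta W}\le(1-\theta)^{-|A|}$.*

**Proof:** For $u\in[0,1]$,

$$
(1-u)e^{\theta u}\le(1-u)^{1-\theta}\le1-(1-\theta)u.
$$

The first step uses $(1-u)e^u\le1$, and the second uses concavity. Let $Y_i=1-\theta$ if $i$ is novel, and $Y_i=e^{\theta u_i}$ otherwise. Then

$$
\mathbb E[Y_i\mid T_1,\dots,T_{i-1}]=(1-\theta)u_i+(1-u_i)e^{\theta u_i}\le1,
$$

so $\mathbb E\prod_iY_i\le1$. Since at most $|A|$ indices are novel, $\prod_iY_i\ge(1-\theta)^{|A|}e^{\theta W}$. ∎

Informally, Lemma 3 says that we cannot go on for long seeing only familiar actions while new ones remain likely. We next condition on the first occurrences of the actions and apply Lemma 2 to the other trajectories.

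**Lemma 4.** *Let $\beta$ be the probability that a fresh trajectory is blocked, given $T_1,\dots,T_m$. If $m\ge|A|$, then for every $\theta\in(0,1)$,*

$$
\mathbb E\,e^{\theta(m-|A|)\beta}\le C(\theta)^{N}(1-\theta)^{-|A|}.
$$

**Proof:** Let $G$ record the novel indices and the trajectories at those indices. It takes countably many values. It determines all the sets $U_i$, and hence $W$. For each $a\in U_{m+1}$, it also determines the pre-state $r_a$ of the first occurrence of $a$, since that occurrence lies in a novel trajectory.

Fix a value of $G$ with positive probability. This value occurs exactly when each of its novel indices carries the specified trajectory and, at each of its routine indices $i$, the trajectory uses only actions in the specified set $U_i$. These are separate conditions on the individual $T_i$. So, given $G$, the routine trajectories are independent, and $T_i$ is distributed as a trajectory from $D$ conditioned on using only actions in $U_i$.

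Put $V=U_{m+1}\times\mathcal X$, so that $|V|\le N$. For a trajectory $T$, define

$$
S(T)=\{(a,x)\in V:\ T\text{ applies }a\text{ in some state }s\text{ with }s(x)\ne r_a(x)\}.
$$

Apply Lemma 2, conditionally on $G$, to the sets $S(T_i)$ with $i$ routine. With $R$ and $F$ as in that lemma,

$$
\mathbb E\big[e^{\theta F(R)}\mid G\big]\le C(\theta)^N. \tag{6}
$$

Here $F=\sum_{i\text{ routine}}f_i$, where $f_i(Q)$ is the probability that $S(T)$ meets $Q$, for a fresh $T$ conditioned on using only actions in $U_i$.

Every fact in $\widehat{\mathit{pre}}(a)$ has the form $x=r_a(x)$ with $(a,x)\in R$. Fix a routine index $i$. A blocked trajectory $T$ either uses an action outside $U_i$, or uses only actions in $U_i$ and has $S(T)\cap R\neq\emptyset$. Hence $\beta\le u_i+f_i(R)$. Summing over the routine indices, of which there are at least $m-|A|$, gives

$$
(m-|A|)\beta\le W+F(R).
$$

Since $G$ determines $W$, the claim follows from (6) and Lemma 3. ∎

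**Proof of Theorem 1(i):** By Section 3, $\mathrm{err}\le\beta$. Markov's inequality and Lemma 4 give

$$
\Pr[\beta>\epsilon]\le e^{-\theta(m-|A|)\epsilon}\,C(\theta)^N(1-\theta)^{-|A|},
$$

which is at most $\delta$ under (1). By Lemma 1(b), the numerator in (1) is at most $Mh(\theta)+L$. Lemma 1(d) then gives (2). ∎

### 4.2 How Many Trajectories Are Necessary

Our hard distribution has many rare one-step problems and one common problem. This design follows the lower bounds of Ehrenfeucht et al. [1989] for PAC learning and of Mordoch et al. [2024] for conditional effects. To obtain the exact constant, we need a separate rare problem for almost every action–variable pair, and we must tune their probability to $\delta$.

Name the variables $x_0,\dots,x_{n-1}$, and call two values of each variable $0$ and $1$. At least half of the states have $x_0\ne0$, so we can choose distinct states $g_a$, one for each $a\in A$, with $g_a(x_0)\ne0$. The *base model* is

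$$
\mathit{pre}(a)=\{x_0=0\},\qquad \mathit{eff}(a)=g_a.
$$

Let $s_0$ be the all-zero state. For $1\le j\le n-1$, let $s_j$ be obtained from $s_0$ by setting $x_j=1$. *Task* $(a,j)$ is the problem $(s_j,g_a)$ together with the trajectory $\langle s_j,a,g_a\rangle$. The one-step plan $\langle a\rangle$ is its only solution, because $s_j\neq g_a$, the states $g_a$ are distinct, and no action is applicable after the first.

The distribution $D_p$ gives probability $p$ to each of the $K=|A|(n-1)$ *rare* tasks, those with $j\ge1$. It gives the remaining probability $1-Kp$ to one task with $j=0$. Let $Z$ be the number of rare tasks absent from $m$ independent draws.

**Lemma 5.** *In the base model with distribution $D_p$, every safe planner has $\mathrm{err}\ge pZ$.*

**Proof:** Suppose the rare task $(a,j)$ is absent. Then $x_j=0$ in every observed pre-state of $a$. The observations therefore remain legal if we add $x_j=0$ to $\mathit{pre}(a)$. In this modified model the problem $(s_j,g_a)$ has no solution, so a safe planner must decline it. ∎

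This argument applies even if the planner is told all the effects and knows that each action has at most two preconditions. The next lemma concerns only sampling, and holds for any $K$ rare tasks of probability $p$ each.

**Lemma 6.** *Let $K>36$, $\epsilon<1/5$, $\delta<1/2$ and $m\le B(K,\epsilon,\delta)$. Then there is $p>0$ with $Kp\le5\epsilon$ and $\Pr[pZ>\epsilon]>\delta$.*

**Proof:** Since $K>36$, we have $K/e-\sqrt K>K/5$. In each case below we choose a real number $k\ge K/e-\sqrt K$ and set $p=\epsilon/k$. Then $\rho:=Kp\le5\epsilon<1$, and it remains to show that $\Pr[Z>k]>\delta$.

*Case 1: $m$ is at most the second term of $B$.* Take $k=K/e-\sqrt K$, so that $m\le1/p-1$. By (3),

$$
\mathbb EZ=K(1-p)^m\ge K(1-p)^{(1-p)/p}\ge K/e.
$$

The indicators of absence have nonpositive pairwise covariances, because $(1-2p)^m\le(1-p)^{2m}$. Hence $\operatorname{Var}Z\le K/4$, and Chebyshev's inequality gives $\Pr[Z>k]\ge3/4>\delta$.

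*Case 2: $m$ is at most the first term of $B$.* Let $L'=\ln\frac1{2\delta}>0$. The function

$$
\theta\mapsto\theta z_\theta(\kappa_\theta K+\sqrt K)-K\ln C(\theta)
$$

is continuous, tends to $0$ as $\theta\to0$, and tends to $\infty$ as $\theta\to1$. Choose $\theta$ at which it equals $L'$. Write $z,\kappa,C$ for the corresponding values, and take $k=\kappa K-\sqrt K$. This choice is allowed by Lemma 1(c). The same lemma gives

$$
zk=\frac{\kappa K-\sqrt K}{\kappa K+\sqrt K}\cdot\frac{K\ln C+L'}{\theta}\ge\Big(1-\frac6{\sqrt K}\Big)\Psi(K,L').
$$

Consequently $m\le(1-5\epsilon)zk/\epsilon\le(1-\rho)z/p$.

We now compare $Z$ with a binomial variable. Let $\lambda=-\ln(1-\rho)\le\rho/(1-\rho)$. Replace each draw by a batch of independent uniform rare tasks, whose size is Poisson with mean $\lambda$. A batch is nonempty with probability $\rho$. We recover the original draw by taking the first task in the batch, or the common task if the batch is empty.

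A task absent from all the batches is absent from the original draws. By Poisson splitting, the tasks are absent from all the batches independently, each with probability $e^{-m\lambda/K}\ge e^{-z}$. Thus $Z$ stochastically dominates $\mathrm{Bin}(K,q)$, where $q=e^{-z}$.

Finally, we use the standard exponential change of measure. By Lemma 1(a), $C=1-q+qe^{\theta z}$. Hence $q=\kappa Ce^{-\theta z}$ and $1-q=(1-\kappa)C$, which gives

$$
\Pr[\mathrm{Bin}(K,q)=j]=C^Ke^{-\theta zj}\Pr[\mathrm{Bin}(K,\kappa)=j].
$$

Sum over the integers $j$ with $|j-\kappa K|<\sqrt K$. They all exceed $k$, and by Chebyshev's inequality they have total probability at least $3/4$ under $\mathrm{Bin}(K,\kappa)$. Therefore

$$
\Pr[Z>k]\ge\tfrac34\,C^Ke^{-\theta z(\kappa K+\sqrt K)}=\tfrac34e^{-L'}=\tfrac32\delta>\delta. \qquad ∎
$$

Lemmas 5 and 6 prove Theorem 1(ii).

**Proof of Theorem 1(iii):** Write $\Psi=\Psi(N,L)$, and recall that $\Psi\ge N/e$.

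For the upper bound, fix $\theta\in(0,1)$ and apply (1) at $\theta'=(1-1/n)\theta$. We have $C(\theta')\le C(\theta)$. The function $t\mapsto\frac1t\ln\frac1{1-t}$ is increasing, so its value at $\theta'$ is at most $\frac n{n-1}\ln n$. Rounding up and taking the infimum over $\theta$ gives

$$
m^*\le|A|+1+\frac n{n-1}\cdot\frac{\Psi+|A|\ln n}{\epsilon}
=\Big(1+O\Big(\frac{\ln n}n\Big)\Big)\frac\Psi\epsilon .
$$

For the lower bound, we may assume $\epsilon<1/5$ and $K>36$. Otherwise $\epsilon+1/\sqrt N$ is bounded below by an absolute constant, and the claim is trivial. Since $K=(1-1/n)N$, Lemma 1(e) gives

$$
\Psi(K,L-\ln2)\ge\Big(1-\frac1n\Big)\Psi(N,L-\ln2)\ge\Big(1-\frac1n\Big)\big(\Psi-O(\sqrt N)\big).
$$

Substituting into the first term of $B$ proves the lower bound.

The final assertion follows from (2) and the second term of $B$. ∎

### 4.3 Planners That Take Risks

Definition 1 demands safety on every input. A planner might hope to save trajectories by exploiting the fact that problems drawn from $D$ are solvable, or by accepting a small chance of being unsafe. We show that this does not change the leading term.

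Call a planner *$(\epsilon,\delta)$-reliable* if, for every action model and every $D$, the following two conditions hold together with probability at least $1-\delta$: $\mathrm{err}\le\epsilon$, and every plan returned for a problem in the support of $D$ is a solution. The conservative planner is reliable under (1).

**Theorem 2.** *Suppose $|A|$ is at most half the number of states, and let $K=(|A|-1)(n-1)>36$. Let $\gamma\in(0,1]$ satisfy $(1+\gamma)\epsilon<1/5$ and $11\delta/\gamma<1/2$. Every $(\epsilon,\delta)$-reliable planner needs*

$$
m>B\big(K,(1+\gamma)\epsilon,11\delta/\gamma\big).
$$

*In particular, it needs $m\ge(1-o(1))\Psi(N,L)/\epsilon$ as $|A|,n\to\infty$ and $\epsilon,\delta\to0$.*

**Proof:** Use the base model, but reserve one action $b$ that appears in no task of $D_p$. There are then $K$ rare tasks. If the claimed inequality fails, Lemma 6 gives $p$ with $Kp\le10\epsilon$ and

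$$
\Pr[pZ>(1+\gamma)\epsilon]>11\delta/\gamma.
$$

For a rare task $(a,j)$, let $E_{a,j}$ be the event that the task is absent and the planner nevertheless answers $(s_j,g_a)$ with $\langle a\rangle$. Form another model by adding $x_j=0$ to $\mathit{pre}(a)$ and setting $\mathit{eff}(b)=g_a$. Form another distribution by replacing the trajectory of this one task with $\langle s_j,b,g_a\rangle$. This distribution is legal for the new model.

Every sample that omits the task has the same probability in both settings. In the new setting, $\langle a\rangle$ fails on a problem in the support. Reliability therefore implies $\Pr[E_{a,j}]\le\delta$.

Let $Y$ count the events $E_{a,j}$ that occur in the base setting. Then $\mathbb E[pY]\le10\epsilon\delta$, so $\Pr[pY\ge\gamma\epsilon]\le10\delta/\gamma$. Each task has a unique solution, so $\mathrm{err}\ge p(Z-Y)$. It follows that $\Pr[\mathrm{err}>\epsilon]>\delta/\gamma\ge\delta$, a contradiction.

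For the last claim, take $\gamma=\max\{\sqrt\delta,1/K\}$. Then $\gamma\to0$, $11\delta/\gamma\to0$ and $K/N\to1$. In the first term of $B$, the second argument of $\Psi$ is $L-\ln(22/\gamma)$, and $\ln(22/\gamma)\le\ln(22K)=o(N)$. Lemma 1(e) completes the proof as in Theorem 1(iii). ∎

### 4.4 Lifted Domains

Juba, Le and Stern [2021] extended conservative planning to parameterized actions. They assume that each application binds distinct parameters to distinct objects. Their SAM algorithm keeps as preconditions the parameter-bound literals that held at every observed application, and their Theorem 4 shows that the learned model is safe.

Let $A$ now be the set of lifted actions, and let $N$ be the number of pairs consisting of a lifted action and one of its parameter-bound fluents. Their Theorem 5 states that $((2\ln3)N+L)/\epsilon$ trajectories suffice.

**Corollary 1.** *Under the same assumption, SAM satisfies Theorem 1(i) with these meanings of $A$ and $N$.*

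**Proof:** In Lemma 4, let $V$ consist of the pairs above whose action has been observed. Let $r_a$ record the truth values of the parameter-bound fluents at the first application of $a$. Let $S(T)$ contain the pairs whose value differs from this record at some application in $T$. The rest of the proof is unchanged. ∎

## 5 Related Work

Our results connect safe planning with two lines of work in learning theory and probability.

**Safe action model learning.** The task, the conservative planner and its safety proof are due to Stern and Juba [2017]. Juba, Le and Stern [2021] and Aineto and Scala [2024] showed that the conservative model is the most permissive safe model for a given set of observations. Those optimality results do not say how many observations are necessary. The sample bound of Juba, Le and Stern uses a union bound over learned models. Applying that argument to SAS⁺ precondition sets alone gives the coefficient $\ln(d+1)$ in Table 1. Mordoch et al. [2024] treat conditional effects, with upper and lower bounds that match up to constant factors for a fixed antecedent size.

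**Conjunctions and sample compression.** The precondition learner is the elimination algorithm of Valiant [1984], run once for each action. Bounds for intersection-closed classes [Darnstädt, 2015; Hanneke, 2016] and stable compression schemes [Bousquet et al., 2020] give $O((N+L)/\epsilon)$. We do not claim this order of growth, or its independence of $d$, as new.

A standard argument gives the coefficient $1$. The learned preconditions change at most $k=|A|(n+1)$ times, and every blocked trajectory changes them, so $\Pr[\beta>\epsilon]\le\Pr[\mathrm{Bin}(m,\epsilon)<k]$. The same binomial bound appears in scenario optimization, where it holds with equality for fully supported problems [Campi and Garatti, 2008]. Theorem 1 improves its leading term by a factor of $e$ in our setting, and shows that no further improvement is possible. To our knowledge, the exact constant was not previously known even for a single action, that is, for learning one conjunction from positive examples.

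**Missing mass.** When each observation reveals one of $N$ points, the expected probability of the unseen points is at most $N/(em)$. Berend and Kontorovich [2012] prove this and show that the extremal distribution has equal light points and at most one heavy point, as our $D_p$ does. Tail bounds for this setting use negative association [McAllester and Ortiz, 2003; Ben-Hamou et al., 2017], and our passage from (1) to (2) is the usual sub-gamma calculation from that literature. Ayed et al. [2019] allow several features per observation, but assume that the features are independent. Lemma 2 allows arbitrary dependence. It does so by bounding the probability of meeting *some* unseen feature. The expected *number* of unseen features met, which they study, need not concentrate without independence.

## 6 Conclusions

We determined the asymptotic number of trajectories needed for safe model-free planning in SAS⁺ domains. It is $\Psi(|A||\mathcal X|,\ln\frac1\delta)/\epsilon$, which reduces to $|A||\mathcal X|/(e\epsilon)$ unless $\delta$ is exponentially small. The conservative planner attains this number. Neither additional computation nor a vanishing risk of failure lowers the leading term.

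Several questions remain. Our bounds do not identify the lower-order terms, or the exact constant when $\epsilon$ is fixed and $\delta$ is exponentially small. It would also be interesting to find exact constants for richer action models. Conditional effects are a natural next case, since their learners also eliminate candidates from a finite list, which is the situation that Lemma 2 describes.
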